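\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\spn}{span}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1: #2}\par\smallskip}

\title{Floor-ReLU Networks of Fixed Width $N$ and Depth $L$\\ Have Optimal Approximation Error of Order $(LN^L)^{-\alpha/d}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
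We determine the exact order at which the approximation error of Floor-ReLU networks decays with depth. For any $N\ge\max\{d,2\}$ and $L\ge 2d$, a network of width $N$ and depth $L$ is constructed that approximates a given continuous function $f$ on $[0,1]^d$ uniformly within $3\omega_f\big(C\sqrt d\,((N+L)N^{L-1})^{-1/d}\big)$. Here $\omega_f$ is the modulus of continuity, $C$ is an absolute constant, and $N$ and $L$ are the actual width and depth. We also prove a lower bound that holds for arbitrary real weights. For H\"older functions of order $\alpha$, the two bounds show that the optimal error at each such fixed width is $\Theta\big((LN^L)^{-\alpha/d}\big)$. This replaces the root exponential rate of Shen, Yang, and Zhang by a sharp one. As a consequence, both the depth and the total number of neurons required for a prescribed accuracy are found up to additive constants.
\end{abstract}

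\section{Introduction}

The benefit of depth in a neural network depends strongly on the activation functions. For H\"older functions of order $\alpha$ on $[0,1]^d$, ReLU networks of fixed width and depth $L$ have optimal error of order $L^{-2\alpha/d}$ \citep{Y18}. \citet{SYZ21a} discovered that much faster decay is possible if the floor function is also allowed. With width $\max\{d,5N+13\}$ and depth $64dL+3$, they obtained the uniform error bound
\begin{equation}\label{eq:old}
\omega_f(\sqrt d\,N^{-\sqrt L})+2\omega_f(\sqrt d)N^{-\sqrt L}
\end{equation}
for every continuous $f$, where
\[
\omega_f(r)=\sup\{|f(\bx)-f(\by)|:\ \bx,\by\in[0,1]^d,\ \|\bx-\by\|_2\le r\}.
\]
This raises the question studied here: for a network of given width, exactly how much accuracy does depth provide?

A \emph{Floor-ReLU network} with hidden widths $N_1,\dots,N_L$, where $L\ge1$, is a fully connected feed-forward network without skip connections. Each hidden neuron applies one of $\fl{\cdot}$ and $\sigma=\max\{0,\cdot\}$ to a real affine function of the preceding layer. The output is an affine function of the last hidden layer. As in \citet{SYZ21a}, ``width $N$ and depth $L$'' means at most $L$ hidden layers with at most $N$ neurons each. Our main result is the following.

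\begin{theorem}\label{thm:main}
Let $d,N,L\in\N^+$ with $N\ge\max\{d,2\}$ and $L\ge2d$. For every continuous $f$ on $[0,1]^d$, some Floor-ReLU network $\phi$ of width $N$ and depth $L$ satisfies
\[
|\phi(\bx)-f(\bx)|\le 3\,\omega_f\Big(C\sqrt d\,\big((N+L)N^{L-1}\big)^{-1/d}\Big)\quad\text{for all }\bx\in[0,1]^d,
\]
where $C$ is an absolute constant. One may take $C=2^{18}$.
\end{theorem}

For the converse, define the \emph{size} of a network to be $\prod_{\ell=1}^L\max\{N_\ell,4/3\}$. A network of width $N\ge2$ and depth $L$ has size at most $N^L$. A \emph{modulus} is a continuous, nondecreasing, subadditive function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For any $d\in\N^+$, $T\ge2$, and modulus $\omega$, there is a function $f$ on $[0,1]^d$ with $\omega_f\le\omega$ such that every Floor-ReLU network $\phi$ of size at most $T$ satisfies
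\[
\sup_{\bx\in[0,1]^d}|\phi(\bx)-f(\bx)|\ge\tfrac12\,\omega\big(c\sqrt d\,(T\ln T)^{-1/d}\big).
\]
\end{theorem}

Fix $\alpha\in(0,1]$ and $\lambda>0$, and put
\[
\mathcal E(N,L)=\sup_f\,\inf_\phi\,\sup_{\bx\in[0,1]^d}|\phi(\bx)-f(\bx)|.
\]
Here $f$ ranges over the H\"older functions with $\omega_f(r)\le\lambda r^\alpha$, and $\phi$ ranges over the Floor-ReLU networks of width $N$ and depth $L$. The two theorems give the following at once.

\begin{corollary}\label{cor:holder}
There are absolute constants $c_1,C_1>0$ such that, for $N\ge\max\{d,2\}$ and $L\ge2d$,
\[
c_1\lambda d^{\alpha/2}\big(LN^L\ln N\big)^{-\alpha/d}\le\mathcal E(N,L)\le C_1\lambda d^{\alpha/2}\big((N+L)N^{L-1}\big)^{-\alpha/d}.
\]
In particular, $\mathcal E(N,L)\asymp\lambda d^{\alpha/2}(LN^L)^{-\alpha/d}$, with constants depending only on an upper bound for $N^{1/d}$.
\end{corollary}

Thus the base $N$, the exponent $\alpha L/d$, and the polynomial factor $L^{-\alpha/d}$ are all optimal. A simpler form of the construction has no large constant and can be compared directly with \eqref{eq:old}.

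\begin{theorem}\label{thm:explicit}
Let $d,N,L\in\N^+$ with $N\ge2$. Every continuous $f$ on $[0,1]^d$ is approximated uniformly within $\omega_f(\sqrt d\,N^{-L})$ by a Floor-ReLU network of width $\max\{d,N\}$ and depth $dL+2$.
\end{theorem}

Section~\ref{sec:dis} discusses the scope of these results, their consequences, and earlier work. Section~\ref{sec:approx} derives Theorems~\ref{thm:main} and~\ref{thm:explicit} from Proposition~\ref{prop:rules}, whose proof is in Section~\ref{sec:rules}. Theorem~\ref{thm:lower} is proved in Section~\ref{sec:lower}, and Section~\ref{sec:con} concludes.

\section{Discussion}\label{sec:dis}

\subsection{Scope of the results}

The error of a trained network has approximation, optimization, and generalization components. Only the first is treated here, and exact arithmetic is assumed. Like those behind \eqref{eq:old}, our weights have very long binary expansions and depend discontinuously on $f$. The upper bounds therefore do not evade the entropy bound on the number of stored bits; see \citet{MX26} for that point of view. The lower bound places no restriction on the weights, so it applies to every training method and every precision.

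\subsection{Depth and number of neurons for a given accuracy}

A rate of the form $e^{-\Theta(L)}$ determines the necessary depth only up to a constant factor. Our bounds determine it up to a bounded number of layers. Take $\lambda=1$. Let $L^*(N,\varepsilon)$ be the least depth at which networks of width $N$ approximate every function of the H\"older class uniformly within $\varepsilon$. Let $U^*(\varepsilon)$ be the least total number of hidden neurons that suffices for the same task, with the architecture allowed to depend on the target.

\begin{corollary}\label{cor:count}
Let $0<\varepsilon\le1/3$, $Y=\varepsilon^{-d/\alpha}$, and $N\ge\max\{d,2\}$. Then
\[
L^*(N,\varepsilon)=\log_N\frac{Y}{\ln Y}+O(1),\qquad U^*(\varepsilon)=3\log_3\frac{Y}{\ln Y}+O(1),
\]
where the $O(1)$ terms are bounded in terms of $d$ and $\alpha$ alone.
\end{corollary}

\begin{proof}
Put $Z=Y/\ln Y$, so that $\sqrt Y\le Z\le Y$. If networks of size at most $T$ suffice, then $T\ln T\gtrsim Y$ by Theorem~\ref{thm:lower}, and hence $T\gtrsim Z$. Since $\max\{k,4/3\}\le3^{k/3}$ for $k\in\N^+$, a network with $U$ neurons has size at most $3^{U/3}$. Taking $T=N^L$ and $T=\max\{2,3^{U/3}\}$ gives the two lower bounds.

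Conversely, for any $N\ge2$ let $L=\lceil\log_NZ\rceil+\ell_0$, with an integer $\ell_0\ge32d$. Then $L\ge(\ln Y)/(2\ln N)\ge(\ln Y)/N$, so $LN^{L-2}\ge2^{\ell_0-3}Y$. If $\ell_0$ is large enough in terms of $d$ and $\alpha$, Theorem~\ref{thm:aux}(c) below gives error at most $\varepsilon$ with one layer of width $d$ followed by $L+1$ layers of width $N$. This bounds $L^*$, and the choice $N=3$ bounds $U^*$.
\end{proof}

In particular, after the first layer, width three is optimal up to a bounded number of neurons.

\subsection{Interpretation of the rate}

The factor $N^L$ counts the paths through the network. On a grid, the output is a linear combination of roughly that many integer-valued functions, and a floor sees the coefficients of such a combination essentially modulo one. Each coefficient can then carry a number of bits that is logarithmic in the size of the grid. At fixed width this number is of order $L$, which explains the second factor.

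To attain this count, we cannot reserve even one neuron per layer for carrying the input or a partial sum, since that would lower the base from $N$ to $N-1$. Our layers therefore pass on a single number, a polynomial in a large integer $R$. The ReLU neurons branch on its leading coefficient. One floor neuron transmits the whole polynomial and, at the same time, performs a nonlinear operation on its other coefficients.

The two sides of Corollary~\ref{cor:holder} differ by a factor $O\big((\min\{N,L\}\ln N)^{\alpha/d}\big)$. They agree up to a power of $\ln(N^L)$ throughout the stated range, but we do not claim the exact order when $N^{1/d}$ is unbounded.

\subsection{Related work}

\textbf{Exponential convergence.} The closest result is \eqref{eq:old}, and we know of no published improvement or matching lower bound for the same class of networks. Merely replacing $\sqrt L$ by a constant multiple of $L$ is not difficult: one can extract blocks of bits instead of single bits in the argument of \citet{SYZ21a}. The work here lies in obtaining the exact order.

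For sine-ReLU networks, \citet{YZ20} proved root exponential convergence in the number of parameters. \citet{ZZZZ25} obtained the $L^p$ error $2\sqrt d\,\omega_f(N^{-L})$, $p<\infty$, with width $d(4N-1)$ and depth $L+2$. \citet{ZSX26} obtained geometric $L^p$ rates at all layers of a single sine-ReLU network. For ReLU alone, the optimal order is $(N^2L^2\ln N)^{-\alpha/d}$; see \citet{SYZ22a} and \citet{Na26}.

\textbf{Other activations.} Floor, exponential, and step activations together give an error that is exponentially small in the width, with three hidden layers \citep{SYZ21b}. Certain activations even give arbitrary accuracy with a fixed architecture \citep{Y21,SYZ22b,Fan26}. Theorem~\ref{thm:lower} shows that floor and ReLU alone can do neither.

\textbf{Techniques.} The reduction to an integer cell index follows \citet{SYZ21a}, and bit extraction goes back to \citet{BMM98}. We use sawtooth folding as in \citet{Mo14} and \citet{Te16}. The encoding of a function by coarse values and small increments is from \citet{Y18}. Reading a table from one multiplier modulo one appears in \citet{Y21} and \citet{SYZ22b}, and layer-by-layer corrections appear in \citet{ZSX26}. Taking integer parts of polynomials in an infinitely large variable recalls \citet{Sh64}. The lower bound uses layerwise counting of sign patterns as in \citet{BMM98}, with a reduction modulo one added to handle the infinitely many jumps of the floor.

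\section{Approximation of continuous functions}\label{sec:approx}

\subsection{Notation}

\begin{itemize}
\item We write $[k]=\{0,\dots,k-1\}$ and $\{t\}=t-\fl t$. The indicator of a condition is $\one[\cdot]$.
\item For $S\in\N^+$, let $\Lambda_S(t)$ be the distance from $t$ to $2S\Z$. It equals $t$ on $[0,S]$. If $h\mid S$, then $\Lambda_h\circ\Lambda_S=\Lambda_h$, because $\Lambda_h$ is even and $2h$-periodic.
\item For a map $\zeta$ on a finite set $\mathcal X$, $\F(\zeta)$ is the space of functions $\mathcal X\to\Q$ that depend only on $\zeta$.
\item Spans are taken over $\Q$. For function spaces $V$ and $W$, $VW$ is the span of the pointwise products. Thus $\F(\zeta)\F(\zeta')=\F(\zeta,\zeta')$.
\end{itemize}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:explicit}}

We deduce Theorem~\ref{thm:main} from a statement that lists the widths separately.

\begin{theorem}\label{thm:aux}
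Let $d,N,L,P\in\N^+$ with $N\ge2$ and $P\le N$. In each case below there is $K\in\N^+$ such that every continuous $f$ on $[0,1]^d$ is approximated uniformly within $3\omega_f(\sqrt d/K)$ by a Floor-ReLU network of the stated shape. Hidden layers not mentioned have width at most $N$.
\begin{itemize}
\item[(a)] For $L\ge2d$, we have $(2K)^d\ge P^2N^{L-2}$. The depth is $L$, the first layer has width $d+2P$ (width $d$ if $P=1$), and the last has width $2P$.
\item[(b)] For $L\ge32d$, we have $(2K)^d\ge PLN^{L-2}/384$. The depth is $L$, the first layer has width $d+P+1$, and the last has width $2P+1$.
\item[(c)] For $L\ge32d$, we have $(2K)^d\ge LN^{L-2}/384$. The depth is $L+2$, and the first layer has width $d$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $P=\fl{N/4}\ge N/8$ if $N\ge4d$, and $P=1$ otherwise. Part (a) gives a network of width $N$ and depth $L$ with $(2K)^d\ge N^L/(64d^2)$.

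With the same width and depth we can also achieve
\[
(2K)^d\ge LN^{L-1}/(2^{16}d^3).
\]
If $L<34d$, this follows from the preceding bound, since $L\le17dN$. If $L\ge34d$ and $N\ge4d$, it follows from (b). If $L\ge34d$ and $N<4d$, apply (c) with $L-2$ in place of $L$, and use $(L-2)N^{L-4}\ge LN^{L-1}/(128d^3)$.

The better of the two networks satisfies
\[
(2K)^d\ge\frac{(N+L)N^{L-1}}{2^{17}d^3}\ge2^{-17d}(N+L)N^{L-1},
\]
which proves the theorem.
\end{proof}

The proof of Theorem~\ref{thm:aux} has the following outline.
\begin{enumerate}
\item Replace $\bx$ by the index $n$ of its grid cell, and group the indices into blocks of length $P$.
\item For (a), let each middle layer read one base-$N$ digit of the block index.
\item For (b), shift the indices so that about $L$ distant blocks share one coefficient. Recover the target values by one correction per layer.
\item Use the last layer to add the increments within a block.
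\end{enumerate}

We need a description of what a layer passes on. Fix a finite set $\mathcal X$ and a map $n:[0,1]^d\to\mathcal X$. A \emph{code} is a polynomial
\[
z=\sum_{k=0}^{\nu}z_kR^k,\qquad z_k:\mathcal X\to\Q,
\]
with two properties.
\begin{itemize}
\item Its \emph{memory} $V=\spn\{z_0,\dots,z_{\nu-1}\}$ contains the constants.
\item Its leading coefficient is $z_\nu=\Lambda_S(a+\frac12)$ for a function $a:\mathcal X\to\Z_{\ge0}$ and some $S\in\N^+$. We call $(a,S)$ its \emph{address}.
\end{itemize}
A sequence of hidden widths \emph{realizes} $z$ if there is $R_0\in\N^+$ such that, for every positive multiple $R$ of $R_0$, some network with these widths outputs $\sum_kz_k(n(\bx))R^k$ for all $\bx\in[0,1]^d$.

\begin{proposition}\label{prop:rules}
Suppose that a code with memory $V$ and address $(a,S)$ has been realized, and let $S=bh$ with $b,h\in\N^+$. Say that $V'$ \emph{refines} $V$ if $V'\supseteq V$ and, for every space $W$ of functions $\mathcal X\to\Q$,
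\[
\F(\fl{a/S})\,W\subseteq V\quad\Longrightarrow\quad\F(\fl{a/h})\,W\subseteq V'.
\]
\begin{itemize}
\item[(i)] Given $v\in V$, one more layer of width $b$ realizes a code with address $(a,h)$ whose memory refines $V$ and contains $\fl v$.
\item[(ii)] Given $a'\in V$ with values in $[S']$, one more layer of width $b+1$ realizes a code with address $(a',S')$ whose memory refines $V$.
\item[(iii)] Let $s\ge0$, $v_1,\dots,v_s\in V$, $G\in V+\sum_{k=1}^s\Q\fl{v_k}$, and $\eta>0$. One more layer of width $s+2$ gives a network whose output is within $\eta$ of $G(n(\bx))$ on $[0,1]^d$.
\end{itemize}
\end{proposition}

The proof is given in Section~\ref{sec:rules}. If $a$ takes values in $[S]$, then $\F(\fl{a/S})$ consists of the constants, so the implication applies to every subspace $W\subseteq V$. When we use (i) without specifying $v$, we take $v=0$.

\begin{proof}[Proof of Theorem \ref{thm:aux}]
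We may assume that $f$ is not constant, so that $\omega_f(r)>0$ for $r>0$.

\step{1}{The grid and the first layer.}
The integer $K$ is chosen in Steps 2 and 3. Put $\delta=\frac54\omega_f(\sqrt d/K)$. By continuity of $\omega_f$, there is $\kappa\in(K-1,K)$ with $\omega_f(\sqrt d/\kappa)\le\delta$. Define
\[
\beta_i=\fl{\kappa x_i}\in[K],\qquad n(\bx)=\sum_{i=1}^d\beta_iK^{i-1}\in\mathcal X:=[K^d],\qquad g(n)=\frac{f(\bm\beta/\kappa)-f(\bm0)}{\delta}.
\]
Then
\begin{equation}\label{eq:cell}
|f(\bx)-f(\bm0)-\delta g(n(\bx))|\le\delta\quad\text{on }[0,1]^d.
\end{equation}
Moreover,
\begin{equation}\label{eq:g}
|g|\le K,\qquad |g(n+1)-g(n)|\le1\quad\text{whenever }K\nmid n+1.
\end{equation}
The first bound follows by cutting the segment from $\bm0$ to $\bm\beta/\kappa$ into $K$ equal parts. In the second, only $\beta_1$ changes.

The first layer always contains the $d$ neurons $\beta_i$. If $D\mid K$ and $t\in\Z$, then
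\[
\fl{(n+t)/D}=\fl{(\kappa x_1+t)/D}+(n-\beta_1)/D,
\]
so one further neuron puts this function in the span of the first layer. For an integer-valued function $y$ and any $D\in\N^+$, we also have
\begin{equation}\label{eq:res}
\F(y\bmod D)\subseteq\spn\big(\{1\}\cup\{\fl{(y+t)/D}:t\in[D]\}\big),
\end{equation}
because $\fl{(y+t)/D}-\fl{y/D}=\one[y\bmod D\ge D-t]$.

Let $\psi_1,\dots,\psi_w$ be the outputs of such a first layer, viewed as functions of $n$. If $a\in\spn\{1,\psi_1,\dots,\psi_w\}$ takes values in $[S]$, then this layer realizes the code
\[
1+\sum_{k=1}^w\psi_kR^k+(a+\tfrac12)R^{w+1}.
\]
Its address is $(a,S)$ and its memory is $\spn\{1,\psi_1,\dots,\psi_w\}$.

We will always have $P\mid K$. Write $n=Pu+\xi$ with $\xi\in[P]$. In cases (a) and (b), our aim is to realize with $L-1$ layers a code whose memory $V$ has the following properties.
\begin{itemize}
\item[(M1)] $\F(\xi)\subseteq V$.
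\item[(M2)] For every $\{0,1\}$-valued $\chi\in\F(u)$, there is $v\in V$ with $\one[\{v\}\ge\frac12]=\chi$.
\item[(M3)] There is $G$ with $|G-g(Pu)|\le\frac14$ on $\mathcal X$. In case (a), $G\in V$. In case (b), $G\in V+\Q\fl v$ for some $v\in V$.
\end{itemize}

\step{2}{The middle layers in case (a).}
Since $P^{2d}\le P^2N^{L-2}$, there is a largest positive multiple $K$ of $P^2$ with $K^d\le P^2N^{L-2}$. By maximality, $(2K)^d\ge P^2N^{L-2}$.

If $P>1$, add $2P$ neurons to the first layer, for the functions
\[
\fl{(n+t)/P}\quad\text{and}\quad\fl{(n+tP)/P^2}=\fl{(u+t)/P},\qquad t\in[P].
\]
If $P=1$, these functions equal $n$ and no extra neuron is needed. By \eqref{eq:res}, the initial memory contains $\F(\xi)$, $\F(u\bmod P)$, and $a=\fl{u/P}\in[N^{L-2}]$.

Start with address $(a,N^{L-2})$, and apply Proposition~\ref{prop:rules}(i) $L-2$ times with $b=N$. The resulting memory contains $\F(a)\F(u\bmod P)=\F(u)$. Properties (M1)--(M3) follow, with $v=\chi/2$ in (M2).

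\step{3}{The middle layers in case (b).}
\emph{Parameters.} Set
\begin{gather*}
k=\fl{L/(2d)},\qquad m=\fl{L/32},\qquad e=L-3-m-k,\\
B=N^8,\qquad I=N^k,\qquad Q=\fl{N/2}N^{e-1},\qquad M=(N-1)N^m\,mQI.
\end{gather*}
Since $e-1-8m\ge7L/32-4>0$, we have $B^m\mid Q$. Also $N^e/3\le Q\le N^e/2$ and $m\ge L/64$. Consequently,
\[
M\ge LN^{L-2}/384,\qquad (PI)^d\le N^{d+L/2}\le N^{L-4}\le PM\le N^{2L}.
\]
Let $K$ be the largest positive multiple of $PI$ with $K^d\le PM$. Then $(2K)^d\ge PM$, as required, and
\begin{equation}\label{eq:K}
K\le N^{2L/d}\le N^{4(k+1)}.
\end{equation}
Decompose $u\in[M]$ as
\[
u=\bar uI+i,\qquad \bar u=(rm+j)Q+q,\qquad i\in[I],\quad q\in[Q],\quad j\in[m].
\]
Add $P+1$ neurons to the first layer, for the functions $\fl{(n+t)/P}$, $t\in[P]$, and $\bar u=\fl{n/(PI)}$. The initial memory contains $\F(\xi)$, $u$, and $\bar u$, so (M1) holds. We start with address $(u,M)$.

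\smallskip
\emph{Shifting the address.} Apply Proposition~\ref{prop:rules}(i) $m$ times with $b=N$, adjoining in turn the functions
\[
\fl{(\bar u+tQ)/(mQ)}=\fl{(rm+j+t)/m},\qquad t\in[m].
\]
By \eqref{eq:res}, the memory now contains $r$ and $\F(j)$. It therefore contains $q$, $i$, and the integer-valued functions
\[
p=q+Q-Q/B^{j+1}\in[2Q],\qquad a'=pI+i\in[N^{e+k}].
\]
The current address is $(u,(N-1)mQI)$. Apply Proposition~\ref{prop:rules}(ii) with $b=N-1$ to change it to $(a',N^{e+k})$. This layer has width $N$. Since $\fl{u/(mQI)}=r$, the $m+1$ refinements made so far put $\F(r)\spn\{1,\bar u\}$ in the memory.

Now apply Proposition~\ref{prop:rules}(i) another $e+k$ times with $b=N$. This brings the number of layers to $1+m+1+e+k=L-1$. The functions adjoined in the last $k$ applications will be chosen below. For $0\le s\le k$, let $V_s$ be the memory after $e+s$ of these applications, and put $h_s=N^{k-s}$. Whatever is adjoined,
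\begin{equation}\label{eq:Vs}
\F(\zeta_s)\spn\{1,\bar u\}\subseteq V_s,\qquad\text{where }\zeta_s=(r,p,\fl{i/h_s}).
\end{equation}

\smallskip
\emph{Storing $m$ values in one coefficient.} We claim that for every $[0,1]$-valued function $y$ of $\fl{u/h_s}$, there is $v\in V_s$ such that
\begin{equation}\label{eq:claim}
\{v\}\in\F(\fl{u/h_s}),\qquad|\{v\}-y|\le1/B.
\end{equation}
Indeed, $(\zeta_s,j)$ and $\fl{u/h_s}$ determine each other. So we may write $y=y(\zeta_s,j)$, setting $y=0$ for pairs that do not occur. Define
\[
\theta_t=\min\{\fl{By(\zeta_s,t)},B-1\},\qquad\theta=\sum_{t\in[m]}\theta_tB^t,\qquad v=\theta\,\frac{\bar u-p}{Q}.
\]
Both $\theta$ and $\theta p$ belong to $\F(\zeta_s)$, so $v\in V_s$ by \eqref{eq:Vs}. Since $(\bar u-p)/Q=rm+j-1+B^{-j-1}$, we get
\[
\{v\}=\sum_{t=0}^{j}\theta_tB^{t-j-1}\in\Big[\frac{\theta_j}B,\frac{\theta_j+1}B\Big).
\]
This depends only on $(\zeta_s,j)$, and \eqref{eq:claim} follows. Taking $s=k$ and $y=\frac14+\frac12\chi$ proves (M2) for $V=V_k$.

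\smallskip
\emph{Successive corrections.} Let $g_s=g(Ph_s\fl{u/h_s})$. For $s\ge1$, the arguments of $g$ in $g_s$ and $g_{s-1}$ lie in one aligned block of length $Ph_{s-1}$. This length divides $K$, so \eqref{eq:g} gives $|g_s-g_{s-1}|\le Ph_{s-1}$. Put
\[
G_{-1}=0,\qquad A_0=K,\qquad A_s=2A_{s-1}/B+Ph_{s-1}\quad(1\le s\le k).
\]
Suppose that $G_{s-1}\in V_s\cap\F(\fl{u/h_s})$ and $|g_s-G_{s-1}|\le A_s$. This holds for $s=0$. Write $g_s-G_{s-1}=A_s(2y-1)$, choose $v$ by \eqref{eq:claim}, and set
\[
G_s=G_{s-1}+A_s(2\{v\}-1).
\]
Then $G_s\in V_s+\Q\fl v$, $G_s\in\F(\fl{u/h_s})$, and $|g_s-G_s|\le2A_s/B$. If $s<k$, let the next layer adjoin $\fl v$. The hypotheses then hold for $s+1$.

At the end, $g_k=g(Pu)$. Using \eqref{eq:K}, $2/B\le N^{-7}$, and $P\le N$, we obtain
\[
|g(Pu)-G_k|\le K\Big(\frac2B\Big)^{k+1}+P\sum_{t=1}^k\Big(\frac{2N}B\Big)^t\le N^{-3}+2N^{-5}<\frac14.
\]
Thus (M3) holds with $G=G_k$.

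\step{4}{The last layer.}
For each $u$ there are signs $\tau_1(u),\dots,\tau_{P-1}(u)\in\{-1,1\}$ such that
\[
\Big|g(Pu+\xi)-g(Pu)-\sum_{t=1}^{\xi}\tau_t(u)\Big|\le1\quad\text{for all }\xi\in[P].
\]
They are chosen successively. By \eqref{eq:g}, the next increment of $g$ moves an error in $[-1,1]$ into $[-2,2]$, and subtracting a suitable sign returns it to $[-1,1]$.

By (M2), choose $v_t\in V$ such that $\{v_t\}\ge\frac12$ exactly when $\tau_t(u)=1$. Then
\[
\tau_t(u)\one[\xi\ge t]=2\big\lfloor v_t+\tfrac12\one[\xi\ge t]\big\rfloor-2\fl{v_t}-\one[\xi\ge t].
\]
The function $\widetilde G=G+\sum_{t=1}^{P-1}\tau_t(u)\one[\xi\ge t]$ is within $5/4$ of $g$. By (M1) and (M3), Proposition~\ref{prop:rules}(iii) applies to $\widetilde G$, with $s=2P-2$ in case (a) and $s=2P-1$ in case (b).

Take $\eta=1/10$, multiply the output by $\delta$, and add $f(\bm0)$. The network has the stated shape. By \eqref{eq:cell}, its error is at most
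\[
\big(1+\tfrac54+\tfrac1{10}\big)\delta<3\omega_f(\sqrt d/K).
\]

For (c), take $P=1$ in the construction for (b), so that $u=n$. Keep only $\beta_1,\dots,\beta_d$ in the first layer, and adjoin $\bar u=\fl{n/I}$ in an extra layer by Proposition~\ref{prop:rules}(i) with $b=1$. Adjoin the floor appearing in (M3) in the same way, just before the last layer. Then $G$ lies in the memory, and a last layer of width $2\le N$ suffices. The depth has increased by two.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
Assume again that $f$ is not constant. Use Step 1 with $K=N^L$, first layer $\beta_1,\dots,\beta_d$, and address $(n,N^{dL})$. After $dL$ applications of Proposition~\ref{prop:rules}(i) with $b=N$, the memory contains every function $\mathcal X\to\Q$.

The oscillation of $f$ on each level set of $n$ is at most $\delta$. Choose a rational $G(n)$ within $\delta/8$ of the midpoint of the range of $f$ on that set. Proposition~\ref{prop:rules}(iii), with $s=0$ and $\eta=\delta/8$, gives a network of depth $dL+2$ with error at most $3\delta/4<\omega_f(\sqrt d/K)$.
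\end{proof}

\section{Proof of Proposition \ref{prop:rules}}\label{sec:rules}

Let $z=\sum_{k=0}^\nu z_kR^k$ be a code with memory $V$ and address $(a,S)$. The phrase ``for suitable $R$'' means for all positive multiples of some positive integer. Since $\mathcal X$ is finite, a given polynomial with coefficients $\mathcal X\to\Q$ and no constant term is integer-valued for suitable $R$. Since $z_\nu\ge\frac12$, we also have $\sigma(z)=z$ for suitable $R$.

The first lemma shows that one floor can reach any element of the memory.

\begin{lemma}\label{lem:floor}
For each $v\in V$, there are $w\in\Q[R^{-1}]$ and $\gamma\in\Q$ such that, for suitable $R$,
\[
\fl{wz+\gamma}=\pi_++\fl v,\qquad wz-\fl{wz+\gamma}=\{v\}+\pi_-.
\]
Here $\pi_+$ is a combination of $R,\dots,R^\nu$ and $\pi_-$ is a combination of $R^{-1},\dots,R^{-\nu}$, with coefficients $\mathcal X\to\Q$ independent of $R$.
\end{lemma}

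\begin{proof}
Write $v=\sum_{k<\nu}\mu_kz_k$ with $\mu_k\in\Q$, and put $w=\sum_{k<\nu}\mu_kR^{-k}$. The constant term of $wz$ is $v$, so $wz=\pi_++v+\pi_-$ with $\pi_\pm$ of the stated form. Choose a rational $\gamma>0$ with $\{v\}+2\gamma<1$ on $\mathcal X$. For suitable $R$, $\pi_+$ is integer-valued and $|\pi_-|<\gamma$. Both identities follow.
\end{proof}

The second lemma reads one digit of the address. It also places a copy of the memory at a position determined by that digit.

\begin{lemma}\label{lem:fold}
Let $S=bh$, $E=\nu+1$, and $s_i=(-1)^iR^{(b+1)E}+R^{(i+1)E}$ for $i\in[b]$. For suitable $R$,
\begin{equation}\label{eq:y}
y=s_0z+\sum_{i=1}^{b-1}(s_i-s_{i-1})\,\sigma(z-ihR^\nu)
\end{equation}
equals a fixed code of degree $(b+1)E+\nu$ with no terms of degree below $E$. Its address is $(a,h)$, and its memory refines $V$.
\end{lemma}

\begin{proof}
The values of $z_\nu$ lie in $(\Z+\frac12)\cap(0,bh)$. Put $\iota=\fl{z_\nu/h}\in[b]$. For large $R$, the sign of $z-ihR^\nu$ is that of $z_\nu-ih$, which is positive exactly when $i\le\iota$. Hence
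\[
y=s_\iota(z-\iota hR^\nu)+hR^\nu\sum_{i<\iota}s_i.
\]
All exponents lie between $E$ and $(b+1)E+\nu$. The leading coefficient is
\[
(-1)^\iota(z_\nu-\iota h)+h\sum_{i<\iota}(-1)^i=\Lambda_h(z_\nu)=\Lambda_h(a+\tfrac12).
\]
For $i\in[b]$ and $0\le k<\nu$, the coefficient of $R^{(i+1)E+k}$ is $\one[\iota=i]z_k$. So the new memory contains $\one[\iota=i]V$ for each $i$, and in particular it contains $V$.

Finally, the digit $\fl{a/h}-b\fl{a/S}$ equals $\iota$ when $\fl{a/S}$ is even, and $b-1-\iota$ when it is odd. Thus $\fl{a/h}$ is determined by $\fl{a/S}$ and $\iota$. If $\F(\fl{a/S})W\subseteq V$, it follows that $\F(\fl{a/h})W\subseteq\sum_i\one[\iota=i]V$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rules}]
The number $z$ is an affine function of the current last hidden layer, so the next layer may use any affine function of $z$ as an input. Let $y$, $E$, and $s_0$ be as in Lemma~\ref{lem:fold}.

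(i) Apply Lemma~\ref{lem:floor} to $v$. Use the $b-1$ ReLU neurons in \eqref{eq:y} and one floor neuron. Since $s_0z$ is integer-valued for suitable $R$, the floor neuron can compute
\[
\fl{(s_0+w)z+\gamma}=s_0z+\pi_++\fl v.
\]
An affine combination of these $b$ neurons therefore equals $y+\pi_++\fl v$. The terms added to $y$ have degree below $E$, so no nonzero coefficient of $y$ is changed. The new constant term is $\fl v$. This proves (i).

(ii) Apply Lemma~\ref{lem:floor} to $v=(a'+\frac12)/S'$, whose values lie in $(0,1)$. Use the $b-1$ ReLU neurons in \eqref{eq:y}, together with $\sigma(z)=z$ and $\fl{wz+\gamma}$. An affine combination of these $b+1$ neurons equals
\[
y+S'R^{(b+3)E}\big(wz-\fl{wz+\gamma}\big)=y+R^{(b+3)E}\big(a'+\tfrac12+S'\pi_-\big).
\]
The added terms have degree at least $(b+3)E-\nu>(b+1)E+\nu$, so the memory of $y$ is retained. The leading coefficient is $a'+\frac12=\Lambda_{S'}(a'+\frac12)$. This proves (ii).

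(iii) Write $G=v'+\sum_{k=1}^sc_k\{v_k\}$ with $v'\in V$ and $c_k\in\Q$. Choose a rational $A>\max|v'|$ and put $v_0=(v'+A)/(2A)\in V$. Then $v'=A(2\{v_0\}-1)$, so $G$ is an affine combination of $\{v_0\},\dots,\{v_s\}$. By Lemma~\ref{lem:floor}, the neuron $\sigma(z)$ and $s+1$ floor neurons provide these fractional parts with error $O(1/R)$. It remains to take a large suitable $R$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

We use the elementary fact that $t$ affine functions on $\R^D$ produce at most $(2t+1)^D$ sign vectors in $\{-,0,+\}^t$. It follows by induction from the recursion $F(t,D)\le F(t-1,D)+2F(t-1,D-1)$ for the maximal number $F(t,D)$ of sign vectors.

\begin{lemma}\label{lem:count}
Let $X\subseteq[H]^d$ have $M\ge1$ elements, and let $T\ge2$. As $\phi$ ranges over the Floor-ReLU networks of size at most $T$, the number of sets $\{\bx\in X:\phi(\bx)>0\}$ is at most
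\[
T^4\,(10MdHT^5)^{128dT}.
\]
\end{lemma}

\begin{proof}
First fix the widths $N_1,\dots,N_L$. To each network we attach maps $\Phi_\ell:X\to\Z^{D_\ell}$, $1\le\ell\le L+1$, such that every pre-activation in layer $\ell$ has the form $\bm\theta\cdot\Phi_\ell$ on $X$, with $\bm\theta\in\R^{D_\ell}$. Layer $L+1$ is the output.

Start with $\Phi_1(\bx)=(1,\bx)$. Given $\Phi_\ell$, assign a list of $D_\ell+1$ integer-valued functions to each neuron of layer $\ell$.
\begin{itemize}
\item A ReLU neuron outputs $\bm\theta\cdot(\chi\Phi_\ell)$, where $\chi=\one[\bm\theta\cdot\Phi_\ell>0]$. Its list is $(\chi\Phi_\ell,0)$.
\item A floor neuron outputs $\fl{\bm\theta}\cdot\Phi_\ell+\fl{\{\bm\theta\}\cdot\Phi_\ell}$, where the integer and fractional parts of $\bm\theta$ are taken entrywise. Its list is $(\Phi_\ell,\fl{\{\bm\theta\}\cdot\Phi_\ell})$.
\end{itemize}
Each neuron's output is a real linear combination of its list. We may therefore let $\Phi_{\ell+1}$ consist of these lists and the constant $1$.

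Since $|\fl{\{\bm\theta\}\cdot\Phi_\ell}|\le\|\Phi_\ell\|_1$, we have pointwise
\[
\|\Phi_{\ell+1}\|_1\le2N_\ell\|\Phi_\ell\|_1+1\le3N_\ell\|\Phi_\ell\|_1.
\]
As $\|\Phi_1\|_1\le dH$ and $3\le(4/3)^4$, all these norms are at most $A=dHT^5$.

Now fix $\Phi_\ell$. A ReLU neuron has at most $(3M)^{D_\ell}$ possible lists. The list of a floor neuron is determined by the signs of $\{\bm\theta\}\cdot\Phi_\ell(\bx)-t$, for $\bx\in X$ and integers $|t|\le A$. These are at most $3MA$ affine functions of $\{\bm\theta\}$, so there are at most $(7MA)^{D_\ell}$ such lists. Allowing either activation gives at most $(10MA)^{D_\ell}$ lists per neuron. Given $\Phi_{L+1}$, the output has at most $(3M)^{D_{L+1}}$ sign patterns. The number of sets for these widths is thus at most $(10MA)^\Delta$, where
\[
\Delta=\sum_{\ell=1}^LN_\ell D_\ell+D_{L+1}\le2\sum_{\ell=1}^LD_{\ell+1}.
\]

From $D_1=d+1$ and $D_{\ell+1}=N_\ell(D_\ell+1)+1$, we get
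\[
D_{\ell+1}\le(d+3)\sum_{k=1}^\ell N_k\cdots N_\ell.
\]
By the definition of size, $N_k\cdots N_\ell\le T(3/4)^{(k-1)+(L-\ell)}$. Summing the two geometric series gives $\Delta\le32(d+3)T\le128dT$.

It remains to count the sequences of widths. Since $\sum_{k\ge1}\max\{k,4/3\}^{-4}<\frac12$, the sum of $(\text{size})^{-4}$ over all nonempty sequences is at most $1$. Hence at most $T^4$ sequences have size at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $C_0\ge20$ be an absolute constant to be chosen, and put
\[
M=\lceil C_0d^2T\ln T\rceil,\qquad H=\lceil8M^{1/d}\rceil\le9M^{1/d}.
\]
At most $2^d\binom{2d}{d}\le8^d$ integer vectors have $\ell^1$ norm at most $d$. A greedy selection therefore gives a set $X\subseteq[H]^d$ of $M$ points with pairwise $\ell^1$ distances greater than $d$. The points of $X/H\subseteq[0,1]^d$ then have pairwise Euclidean distances greater than $\rho=\sqrt d/H$.

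We have $M\ge\max\{10,d,T\}$ and $H\le M^2$, so the bound in Lemma~\ref{lem:count} is at most $M^{1282dT}$. Moreover,
\[
\ln M\le\ln(2C_0d^2T^2)\le(2\ln(2C_0)+6)\,d\ln T.
\]
Fix $C_0$ so large that $1282(2\ln(2C_0)+6)<C_0\ln2$. Then $M^{1282dT}<2^M$. Rescaling the input does not change the size of a network. Hence some $X_+\subseteq X$ differs from $\{\by\in X:\phi(\by/H)>0\}$ for every network $\phi$ of size at most $T$.

Define
\[
f(\bx)=\max_{\by\in X_+}\sigma\big(\omega(\rho)-\omega(\|\bx-\by/H\|_2)\big)-\tfrac12\omega(\rho),
\]
where an empty maximum is zero. Monotonicity and subadditivity of $\omega$ give $\omega_f\le\omega$. The function $f$ equals $\frac12\omega(\rho)$ on $X_+/H$ and $-\frac12\omega(\rho)$ on the rest of $X/H$. A network of size at most $T$ with error below $\frac12\omega(\rho)$ would produce the set $X_+$, which is impossible.

Finally, $d^{2/d}\le3$ gives
\[
\rho\ge\frac{\sqrt d}{9(2C_0d^2T\ln T)^{1/d}}\ge\frac{\sqrt d}{54C_0}\,(T\ln T)^{-1/d},
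\]
so the theorem holds with $c=1/(54C_0)$.
\end{proof}

\section{Conclusion}\label{sec:con}

For every fixed width $N\ge\max\{d,2\}$, the optimal uniform error of depth-$L$ Floor-ReLU networks on H\"older functions of order $\alpha$ is $\Theta\big((LN^L)^{-\alpha/d}\big)$. The underlying upper and lower bounds hold for arbitrary moduli of continuity, with absolute constants. They determine the necessary depth and the necessary number of neurons up to bounded additive terms. Our bounds leave open the exact order when width and depth grow together.

\end{document}
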